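# Robust Quickest Change Detection When Skipped Observations Can Be Read Later

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust quickest change detection under a sampling budget is studied in a model where skipped observations are stored and may be read later at the usual cost. On-off algorithms are known to come within an additive constant of the delay of the robust CUSUM algorithm, which reads everything. It is shown that if $c\ge2$ observations can be read per time slot, the smallest possible excess delay is $\alpha^{\kappa+o(1)}$, where $\alpha$ is the false alarm rate. The exponent is determined exactly. For Gaussian data and duty cycle $\beta$, it is $(1-1/c)\beta/(1-\beta)$. No such decay is possible when $c=1$. If the likelihood ratio is bounded, these statements hold below an explicit critical duty cycle, and above it the excess delay for $c\ge2$ is exactly zero for small $\alpha$. The duty cycle may also vanish: the excess delay tends to zero or to infinity according as $\beta$ is above or below an explicit multiple of $\log|\log\alpha|/|\log\alpha|$.

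## 1. Introduction

In quickest change detection (QCD), the density of a sequence of independent observations changes from $f$ to $g$ at an unknown time. An alarm should follow the change closely and rarely precede it. In the minimax formulation of Lorden (1971), the CUSUM algorithm of Page (1954) is exactly optimal (Moustakides, 1986). If $g$ is only known to lie in a family with a least favorable law (LFL), the CUSUM algorithm designed for that law is exactly robust optimal (Unnikrishnan et al., 2011).

When observations are costly, one also limits the fraction used before the change. Banerjee and Veeravalli (2012, 2013, 2015) developed on-off observation control for this purpose. Hou, Bidkhori and Banerjee (2024) combined it with the LFL. Their RDE-CUSUM algorithm skips one observation for every $\mu$ units by which its statistic falls below zero, and their analysis bounds its delay by that of the robust CUSUM algorithm plus a constant. Lubenia and Banerjee (2025, 2026) extended this theory to several experiments. Cao (2026) studied the cost of selective labeling under Lorden's criterion.

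Vanishing sampling rates were considered for transient changes by Ebrahimzadeh and Tchamkerten (2015) and Chandar and Tchamkerten (2015). The latter show that the first-order delay is preserved when the sampling rate is much larger than the reciprocal of the delay.

In the on-off model, a skipped observation is lost. Yet Hou et al. (2024) count processing among the costs of an observation, and they apply their algorithm to epidemic monitoring. A specimen can be frozen and tested later, and a raw signal can be buffered. This suggests a question that, to our knowledge, has not been studied: *what does a sampling budget cost if the decision to skip can be reversed?*

Our contributions are as follows.

1. We formulate robust QCD with look-back and propose an algorithm for it (Sections 2 and 3).
2. We prove matching upper and lower bounds on the exponent of the excess delay. Two readings per slot replace the additive constant of on-off control by a power of $\alpha$, and one reading per slot does not (Section 4).
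3. We find the critical duty cycle for zero excess delay and the sharp threshold for vanishing excess delay (Section 4).
4. We evaluate the results for Gaussian, Poisson and Bernoulli families (Section 5).

Several ideas are borrowed. The exchange of negative evidence for skipped samples is that of Banerjee and Veeravalli (2013). Screening followed by a confirmation phase appears in Chandar and Tchamkerten (2015). Our lower bound begins with the argument of Moustakides (1986), with its remainder terms kept. The threshold for vanishing excess delay has an analogue in string matching, where finding a pattern of length $d$ in random text requires reading a fraction of order $(\log d)/d$ of the text (Yao, 1979).

## 2. Problem Formulation

The observations $X_1,X_2,\dots$ are independent. They have law $F$, with density $f$, for $n<\nu$, and an unknown law $G\in\mathcal G$ for $n\ge\nu$. We write $\mathsf P_k^G,\mathsf E_k^G$ when $\nu=k$, and $\mathsf P_\infty,\mathsf E_\infty$ when there is no change.

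A policy $\Psi$ of **capacity** $c\in\{1,2,\dots,\infty\}$ may read, in slot $n$, up to $c$ of the unread observations among $X_1,\dots,X_n$, one after another. It then decides whether to stop. Its decisions depend on the values already read and on independent randomization variables $\xi_1,\dots,\xi_n$. Let $\tau\ge1$ be the stopping time, after which nothing is read. Let $N_n$ be the number of readings made by the end of slot $n$. On-off policies have capacity one.

With $\mathcal F_n=\sigma(X_i,\xi_i:i\le n)$, the metrics are

$$
\mathsf{WADD}^G(\Psi)=\sup_{k\ge1}\operatorname{ess\,sup}\mathsf E_k^G[(\tau-k+1)^+\mid\mathcal F_{k-1}],\qquad
\mathsf{FAR}(\Psi)=\frac1{\mathsf E_\infty\tau},\qquad
\mathsf{PDC}(\Psi)=\frac{\mathsf E_\infty N_\tau}{\mathsf E_\infty\tau}.
$$

For on-off policies, the first two agree with those of Hou et al. (2024). Their pre-change duty cycle is

$$
\limsup_{k\to\infty}\frac1k\,\mathsf E_\infty[N_{k-1}\mid\tau\ge k].\tag{2.1}
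$$

This quantity ignores every finite initial period. It equals zero for a policy that runs CUSUM on all the data until a very remote time, and thereafter reads nothing and stops by coin tossing. We therefore use the ratio above. Our algorithm meets the constraint in both senses.

The problem is to evaluate

$$
\mathsf D_c(\alpha,\beta)=\inf\Big\{\sup_{G\in\mathcal G}\mathsf{WADD}^G(\Psi):\ \Psi\text{ has capacity }c,\ \mathsf{FAR}(\Psi)\le\alpha,\ \mathsf{PDC}(\Psi)\le\beta\Big\}.
$$

## 3. Algorithm for Robust QCD with Look-Back

**Definition 1 (LFL).** A law $\bar G\in\mathcal G$ with density $\bar g$ is least favorable if $\log(\bar g(X)/f(X))$ is stochastically at least as large under every $G\in\mathcal G$ as under $\bar G$.

Put

$$
Z_n=\log\frac{\bar g(X_n)}{f(X_n)},\qquad S_n=\sum_{i=1}^nZ_i,\qquad \Lambda(s)=\log\mathsf E_\infty e^{sZ_1}.
$$

**Assumption 1.** The following conditions hold throughout.

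1. An LFL $\bar G\ne F$ exists, and $F$ and $\bar G$ are mutually absolutely continuous.
2. $\Lambda$ is finite on an open interval containing $[0,\infty)$.

The function $\Lambda$ is strictly convex and vanishes at $0$ and $1$. We write

$$
I=\mathrm D_{\rm KL}(\bar g\,\|\,f)=\Lambda'(1),\qquad I_0=\mathrm D_{\rm KL}(f\,\|\,\bar g)=-\Lambda'(0).
$$

If $w=\mathsf{WADD}^{\bar G}(\Psi)$ is finite, then so is $\mathsf E_\infty\tau$, and $\mathsf{PDC}$ is well defined. Indeed, from any history the policy stops within $\lceil2w\rceil$ slots with probability at least $1/2$ under $\bar G$. By Cauchy–Schwarz, it does so with probability at least $e^{-\lceil2w\rceil\Lambda(2)}/4$ under $F$.

The robust CUSUM rule and its worst-case delay are

$$
\tau_A=\inf\Big\{n\ge1:\max_{0\le k<n}(S_n-S_k)\ge A\Big\},\qquad d_A=\mathsf E_1^{\bar G}\tau_A .
$$

We now define the Robust Look-Back CUSUM (RLB-CUSUM) algorithm.

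**Algorithm 3.1 (RLB-CUSUM).** Fix $A>0$, $\hat\mu>0$, and integers $m\ge1$ and $c\ge2$.

1. *Screening.* For $j=0,1,\dots$, a test begins after slot $jm$. Its lifetime is
$$
\eta_j=\inf\{k\ge1:S_{jm+k}-S_{jm}\le b(k)\},\qquad
b(k)=\begin{cases}-\hat\mu(m-k),&k\le m,\\-A^2,&k>m.\end{cases}
$$
For $1\le k\le\eta_j$, the test is *open* in slot $jm+k$ and has *age* $k$.
2. *Sampling control.* If no test is open in slot $n$, read nothing. If a test of age greater than $m$ is open, read the $c$ most recent unread observations, or all of them if there are fewer. Otherwise read $X_n$ only.
3. *Stopping rule.* Stop at the first $n$ for which there is a $k<n$ such that $X_{k+1},\dots,X_n$ have all been read and $S_n-S_k\ge A$.

Every observation needed by an open test is read, so this is a policy of capacity $c$.

The algorithm skips the rest of a block of $m$ slots once it has collected $\hat\mu$ units of negative evidence for each remaining slot. This is the exchange made by RDE-CUSUM. If a test survives its block, the algorithm reads all new observations and works backward through the stored ones.

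## 4. Asymptotic Optimality of the RLB-CUSUM Algorithm

We parametrize the false alarm constraint by $\alpha=1/\mathsf E_\infty\tau_A$. If $Z_1$ has no atoms, every small $\alpha$ has this form. For discrete models, the results concern these values of $\alpha$. By Lorden (1971), $A\sim|\log\alpha|$. The **excess delay** is

$$
\Delta_c(\alpha,\beta)=\mathsf D_c(\alpha,\beta)-d_A .
$$

It is nonnegative by the optimality of CUSUM; see also Lemma A.1.

Let $z_{\max}=\operatorname{ess\,sup}Z_1$ under $F$, and define

$$
\mu=\mu(\beta)=\frac{\beta}{1-\beta}\,I_0,\qquad \beta^*=\frac{z_{\max}}{z_{\max}+I_0},
$$

with $\beta^*=1$ if $z_{\max}=\infty$. The number $\mu(\beta)$ is the design value in Corollary 4.3 of Hou et al. (2024). Note that $\beta<\beta^*$ is equivalent to $\mu<z_{\max}$.

For $0<\beta<\beta^*$ and $a\ge0$, define $\kappa(\beta,a)=s-1$, where $s>1$ solves

$$
a\Lambda(s)=\max_{r\ge s}\{r\mu-\Lambda(r)\}.\tag{4.1}
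$$

Capacity $c$ will correspond to $a=1/(c-1)$.

The maximum in (4.1) is attained at $r=\max(s,r_\mu)$, where $\Lambda'(r_\mu)=\mu$. The left side minus the right side is negative at $s=1$ and tends to infinity. It is strictly increasing, except that when $a=0$ it is a negative constant on $[1,r_\mu]$. Hence $s$ is unique, and $s$ and $r$ are continuous in $(\beta,a)$. They satisfy

$$
r\mu=\Lambda(r)+a\Lambda(s),\qquad \Lambda'(r)\ge\mu,\qquad (r-s)(\Lambda'(r)-\mu)=0.\tag{4.2}
$$

If $a=0$ or $\mu\le I$, then $r=s$. Whenever $r=s$, equation (4.1) reads

$$
\frac{\Lambda(s)}s=\frac{\mu}{1+a}.\tag{4.3}
$$

In particular,

$$
\kappa(\beta,a)\sim\frac{\beta I_0}{(1+a)I}\qquad\text{as }\beta\to0.\tag{4.4}
$$

We let $A\to\infty$ in either of two regimes.

- **(F)** The duty cycle $\beta\in(0,\beta^*)$ is fixed.
- **(V)** The duty cycle vanishes, with $\beta\to0$ and $\beta A\to\infty$.

In both regimes, $\kappa A\to\infty$. We first bound the performance of every policy.

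**Theorem 4.1 (Universal lower bound).** Fix $a\ge0$ and $c\le1+1/a$, where $1/0=\infty$. In either regime,

$$
\Delta_c(\alpha,\beta)\ge A\exp\{-(1+o(1))\,\kappa(\beta,a)A\}.
$$

*Proof.* See Appendix A. ∎

For the algorithm, we choose

$$
m=\lceil\sqrt{A/\beta}\,\rceil,\qquad \hat\beta=\beta\big(1-(\beta A)^{-1/4}\big),\qquad \hat\mu=\mu(\hat\beta).\tag{4.5}
$$

Then $\sqrt A\le m=o(A)$ and $\beta m\to\infty$.

**Theorem 4.2 (False alarms and duty cycle).** Let $\beta\in(0,1)$ be fixed, or let (V) hold. For large $A$, RLB-CUSUM with (4.5) satisfies $\mathsf{FAR}\le\alpha$ and $\mathsf{PDC}\le\beta$. The quantity (2.1) is also at most $\beta$.

*Proof.* See Appendix B. ∎

**Theorem 4.3 (Delay).** Let $2\le c<\infty$ and $a=1/(c-1)$. RLB-CUSUM with (4.5) has the following properties.

1. $\sup_{G\in\mathcal G}\mathsf{WADD}^G=\mathsf{WADD}^{\bar G}$.
2. In either regime, $\mathsf{WADD}^{\bar G}\le d_A+A\exp\{-(1+o(1))\kappa(\beta,a)A\}$.
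3. If $\beta\in(\beta^*,1)$ is fixed and $A$ is large, then $\tau=\tau_A$ on every sequence with $Z_n\le z_{\max}$ for all $n$.

*Proof.* See Appendix C. ∎

These bounds give the main result.

**Theorem 4.4 (Optimal excess delay).** Let $2\le c\le\infty$ and $\kappa=\kappa(\beta,1/(c-1))$.

1. In either regime,
$$
\Delta_c(\alpha,\beta)=|\log\alpha|\;\alpha^{(1+o(1))\kappa}.
$$
In particular, $\Delta_c=\alpha^{\kappa+o(1)}$ for fixed $\beta<\beta^*$.
2. For fixed $\beta\in(\beta^*,1)$, $\Delta_c(\alpha,\beta)=0$ for all small $\alpha$.
3. For capacity one, $\Delta_1(\alpha,\beta)\ge|\log\alpha|\,\alpha^{o(\beta)}$ in either regime.

*Proof.* For finite $c$, parts 1 and 2 follow from Theorems 4.1–4.3. For $c=\infty$, the lower bound is Theorem 4.1 with $a=0$. For the upper bounds, use $\Delta_\infty\le\Delta_{c'}$ for finite $c'$. In part 1, let $c'\to\infty$, using continuity of $\kappa$ in (F) and (4.4) in (V).

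When $c=1$, Theorem 4.1 applies with every $a$. In (F), $a\Lambda(s)\le\max_{r\ge1}\{r\mu-\Lambda(r)\}$, so $\kappa(\beta,a)\to0$ as $a\to\infty$. In (V), use (4.4). This proves part 3. ∎

Substituting (4.4) in part 1 gives the threshold for vanishing excess delay.

**Corollary 4.5.** Let $2\le c\le\infty$ and $\beta=b\log|\log\alpha|/|\log\alpha|$, with $b>0$ fixed. Then

$$
\Delta_c(\alpha,\beta)=|\log\alpha|^{\,1-b/b_c+o(1)},\qquad b_c=\frac{I}{(1-1/c)I_0}.
$$

Thus $\Delta_c\to0$ if $b>b_c$, and $\Delta_c\to\infty$ if $b<b_c$. In contrast, $\Delta_1\ge|\log\alpha|^{1-o(1)}$ for every $b$.

The exponent has a simple informal explanation when $c=\infty$. The budget buys $\mu$ units of negative evidence per skipped observation. For CUSUM to cross its threshold unnoticed, the skipped values must exceed this allowance by a total of $A$. Under $F$ this has probability about $e^{-sA}$, because (4.3) says that $\mathsf E_\infty e^{s(Z_1-\mu)}=1$. Multiplying by the likelihood ratio $e^A$ gives $e^{-\kappa A}$.

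## 5. Examples of the Optimal Exponent

Let $c\ge2$, so that $a\le1$ and $1/(1+a)=1-1/c$. Suppose $\Lambda(s)/s^2$ is nondecreasing on $[1,\infty)$. Then the root of (4.3) satisfies $\Lambda'(s)\ge2\Lambda(s)/s\ge\mu$, and hence solves (4.1). This applies to the first two examples.

**Example 1 (Gaussian).** Let $f=\mathcal N(0,1)$ and $\mathcal G=\{\mathcal N(\theta,1):\theta\ge\bar\theta\}$, with $\bar\theta>0$. Then $\Lambda(s)=Is(s-1)$ and $I_0=I$, so

$$
\kappa=\Big(1-\frac1c\Big)\frac\beta{1-\beta},\qquad b_c=\frac1{1-1/c}.
$$

Neither depends on $\bar\theta$. At $\beta=1/2$, the excess delay is $\alpha^{1/2+o(1)}$ for $c=2$ and $\alpha^{1+o(1)}$ for $c=\infty$.

**Example 2 (Poisson).** Let $f=\mathrm{Pois}(\lambda_0)$ and $\mathcal G=\{\mathrm{Pois}(\lambda):\lambda\ge\rho\lambda_0\}$, with $\rho>1$. Then $\Lambda(s)=\lambda_0(\rho^s-1-s(\rho-1))$. Expanding $\rho^s$ shows that $\Lambda(s)/s^2$ is increasing. Hence $s=1+\kappa$ solves

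$$
\frac{\rho^s-1}{s}=\rho-1+\Big(1-\frac1c\Big)\frac\beta{1-\beta}(\rho-1-\log\rho).
$$

The epidemic study of Hou et al. (2024) uses $\rho=2$. At $\beta=1/2$, this gives $\kappa\approx0.36$ for $c=2$ and $\kappa\approx0.67$ for $c=\infty$.

**Example 3 (Bernoulli).** Let $f=\mathrm{Bern}(1/3)$ and $\mathcal G=\{\mathrm{Bern}(q):2/3\le q<1\}$. Then $z_{\max}=\log2$ and $I_0=\frac13\log2$, so $\beta^*=3/4$. For any larger duty cycle and small $\alpha$, two readings per slot reproduce the CUSUM alarm time exactly. For any smaller duty cycle and small $\alpha$, even unlimited capacity leaves a positive excess delay.

## 6. Conclusion

We determined the cost of a sampling budget in robust QCD when skipped observations can be read later. For a fixed duty cycle below $\beta^*$, the excess delay decays as a power of the false alarm rate, with the exponent given by (4.1). Above $\beta^*$ it is eventually zero. The RLB-CUSUM algorithm attains these rates for every finite capacity $c\ge2$. The results are asymptotic, and they leave open the boundary case $\beta=\beta^*$ and the factors hidden in the $o(1)$ terms.

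## Appendix A. Proof of Theorem 4.1

In the appendices, $\mathsf P_k$ means $\mathsf P_k^{\bar G}$ and $A$ is sufficiently large. Constants and $o(\cdot)$ terms are uniform over policies and starting times.

Fix a feasible policy with $w=\mathsf{WADD}^{\bar G}<\infty$. We first show that it pays for stopping either later or earlier than CUSUM. We then construct an event on which it must do one or the other.

### A.1. The loss from stopping late or early

Let $R_0=0$, $R_n=(R_{n-1}\vee1)e^{Z_n}$ and $p_k=(1-R_k)^+$. By induction, for $n\ge1$,

$$
R_n=\max_{k<n}e^{S_n-S_k}=\sum_{k<n}p_ke^{S_n-S_k}.\tag{A.1}
$$

Also $R_n\vee1=R_n+p_n$. All sums over time indices start at zero.

**Lemma A.1.**
$$
(w-d_A)\,\mathsf E_\infty\tau\ \ge\ \mathsf E_\infty\sum_{n<\tau}(R_n-e^A)^+\ +\ \mathsf E_\infty\big(e^A-(R_\tau\vee1)\big)^+ .
$$

*Proof.* By (A.1) and a change of measure,

$$
\mathsf E_\infty\sum_{n<\tau}(R_n\vee1)=\sum_k\mathsf E_\infty\Big[p_k\,\mathsf E_{k+1}[(\tau-k)^+\mid\mathcal F_k]\Big]\le w\,\mathsf E_\infty\sum_{k<\tau}p_k .
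$$

For $\tau_A$, equality holds with $w=d_A$, because CUSUM restarts whenever $p_k>0$. Define the increasing function $\varphi(x)=(x\vee1)-d_A(1-x)^+$. Then

$$
\mathsf E_\infty\sum_{n<\tau}\varphi(R_n)\le(w-d_A)\,\mathsf E_\infty\sum_{k<\tau}p_k,\qquad \mathsf E_\infty\sum_{n<\tau_A}\varphi(R_n)=0.\tag{A.2}
$$

For $\lambda\in\mathbb R$, start the recursion at $R_0=x$ and put

$$
V(x)=\sup_T\mathsf E_\infty\sum_{n<T}(\lambda-\varphi(R_n)),\qquad W(x)=\lambda-\varphi(x)+\mathsf E_\infty V\big((x\vee1)e^{Z_1}\big).
$$

The supremum is over stopping times $0\le T\le\inf\{n\ge0:R_n\ge e^A\}$. The function $V$ is bounded and nonnegative, and it is Lipschitz in $\lambda$ with constant $\mathsf E_\infty\tau_A$. It is nonincreasing in $x$, since each $R_n$ is nondecreasing in $x$.

We have $W(e^A)\ge0$ at $\lambda=e^A$. At $\lambda=-d_A$, we have $V=0$ and $W(e^A)<0$. Choose $\lambda$ with $W(e^A)=0$. Monotonicity of $V$ gives

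$$
W(x)\ge e^A-(x\vee1)>0\quad(x<e^A),\qquad W(x)\le e^A-x\quad(x\ge e^A).\tag{A.3}
$$

Bellman's equation gives $V=W^+$ below $e^A$, and both sides vanish elsewhere. The one-step conditional drift of $V(R_n)$ is therefore $\varphi(R_n)-\lambda-W^-(R_n)$. Summing up to $\tau$,

$$
\mathsf E_\infty\sum_{n<\tau}\varphi(R_n)=\lambda\mathsf E_\infty\tau-V(0)+\mathsf E_\infty W^+(R_\tau)+\mathsf E_\infty\sum_{n<\tau}W^-(R_n).
$$

Applied to $\tau_A$, this identity gives $\lambda\mathsf E_\infty\tau_A=V(0)>0$. Since $\mathsf E_\infty\tau\ge\mathsf E_\infty\tau_A$, we get $\lambda\mathsf E_\infty\tau\ge V(0)$. Now use (A.2), (A.3) and $1\le\sum_{k<\tau}p_k\le\tau$. ∎

### A.2. Sparsely read intervals

Fix a small $\varepsilon>0$. Let $\beta'=(1+\varepsilon)\beta<\beta^*$ and $\mu'=\mu(\beta')$. Constants below may depend on $\varepsilon$. Let $N(k,j)$ count the indices in $(k,k+j]$ that are ever read.

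**Lemma A.2.** There are constants $p,\gamma>0$ and $\ell\in\mathbb N$, independent of $A$ and $\beta$, such that

$$
\sum_k\mathsf P_\infty\big(\tau>k,\ p_k\ge p,\ N(k,j)\le\beta'j+\ell\text{ for all }j\big)\ge\gamma\,\mathsf E_\infty\tau .
$$

*Proof.* We use the covering argument from the maximal ergodic inequality. Call $i$ *dense* if $N(i,j)>\beta'j$ for some $j\ge1$. Take the smallest dense $i$, choose such a $j$, delete $i,\dots,i+j-1$, and repeat. The intervals $(i,i+j]$ are disjoint, so there are at most $N_\tau/\beta'$ dense indices. The expected number of non-dense $i<\tau$ is thus at least $(\varepsilon/2)\mathsf E_\infty\tau$.

Choose $p\in(0,1)$ with $\mathsf P_\infty(e^{Z_1}\le1-p)>0$. Call $k$ *fresh* if $p_k\ge p$. Fresh times form a renewal process starting at zero. Its gap $\zeta$ has finite mean, because descending ladder epochs of $S_n$ have finite mean and each is fresh with a fixed positive probability.

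The expected number of $i<\tau$ with no fresh time in $[i-\ell,i]$ is at most $\mathsf E_\infty\tau\cdot\mathsf E_\infty(\zeta-\ell)^+$. Choose $\ell$ to make this at most $(\varepsilon/4)\mathsf E_\infty\tau$. Each remaining non-dense $i<\tau$ has a fresh $k\in[i-\ell,i]$, and this $k$ satisfies the conditions in the lemma. Each $k$ arises from at most $\ell+1$ indices. Take $\gamma=\varepsilon/(4(\ell+1))$. ∎

### A.3. A change of measure

An observation is selected before its value is seen. We use two consequences of this.

- Given the record of indices and values read, the unread observations are independent with their original laws. The likelihood ratio of the record is the product over the values read.
- Within a fixed set of $O(A)$ indices, the centered values that get read form martingale differences in order of reading. For the laws used below, the Chernoff bound shows that their sum exceeds $A^{2/3}$ in absolute value with probability at most $2e^{-A^{1/3}/C}$.

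**Parameters.** In (F), take $(s,r)$ from (4.2) for $(\beta',a)$ and then increase $r$ by $\varepsilon$. In (V), take $r=s=1$. Put $x=\Lambda'(r)$ and $y=\Lambda'(s)$. Then $x\ge y\ge I$, and $x-\mu'$ is positive and bounded away from zero. Define

$$
t_1=\left\lfloor\frac{(1+\varepsilon)A}{(1-\beta')\,[\,x-\mu'+(1-\varepsilon)ay\,]}\right\rfloor,\qquad n_1=\lceil\beta't_1\rceil+\ell,
$$

$$
U=t_1-n_1,\qquad t_2=\lfloor(1-\varepsilon)aU\rfloor,\qquad t=t_1+t_2 .
$$

Both $U$ and $t$ are of order $A$, and $n_1\to\infty$. Moreover,

$$
n_1I_0=\mu'U+O(1),\qquad U(x-\mu')+t_2y=(1+\varepsilon)A+O(1).\tag{A.4}
$$

**The first $t_1$ slots.** Fix $k$. Let $\mathcal R$ be the set of indices in $(k,k+t_1]$ read by the end of slot $k+t_1$. Let $\mathcal H$ be generated by $\mathcal F_k$, all the $\xi_i$, the set $\mathcal R$ and $(X_i)_{i\in\mathcal R}$. Let $B_k\in\mathcal H$ be the event that $\tau>k$, $p_k\ge p$, and:

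- (a) $|\mathcal R\cap(k,k+j]|\le\beta'j+\ell$ for all $j\le t_1$;
- (b) $\big|\sum_{i\in\mathcal R\cap(k,k+j]}(Z_i+I_0)\big|\le A^{2/3}$ for all $j\le t_1$;
- (c) $\sum_{i\in\mathcal R}Z_i\ge-(1+\varepsilon)n_1I_0$.

Given $\mathcal F_k$, condition (b) fails with $\mathsf P_\infty$-probability $o(1)$ by a union bound. Condition (a) implies $|\mathcal R|\le n_1$. By Kolmogorov's inequality, the conditional probability that (a) holds and (c) fails is therefore $O(1/n_1)$. Lemma A.2 now gives

$$
\sum_k\mathsf P_\infty(B_k)\ge\tfrac12\gamma\,\mathsf E_\infty\tau.\tag{A.5}
$$

**The tilted law.** Let $\mathsf Q$ agree with $\mathsf P_\infty$ on $\mathcal H$. Given $\mathcal H$, let the observations indexed by $(k,k+t]\setminus\mathcal R$ be independent, with the following densities:

- $e^{rZ-\Lambda(r)}f$ for the first $U$ such indices in $(k,k+t_1]$, or for all of them if there are fewer;
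- $\bar g$ for the other such indices in $(k,k+t_1]$;
- $e^{sZ-\Lambda(s)}f$ for the indices in $(k+t_1,k+t]$.

On $B_k$, the first group has exactly $U$ members. The conditional means $z_i$ of $Z_i$ in the three groups are $x$, $I$ and $y$.

Let $\mathcal R'$ be the set of indices in $(k,k+t]\setminus\mathcal R$ read by the end of slot $k+t$. Let $T_k$ be the event that, for all $k\le j\le n\le k+t$,

$$
\Big|\sum_{i\in(j,n]\setminus\mathcal R}(Z_i-z_i)\Big|\le A^{2/3},\qquad\Big|\sum_{i\in(j,n]\cap\mathcal R'}(Z_i-z_i)\Big|\le A^{2/3}.
$$

The Chernoff bound gives $\mathsf Q(T_k\mid\mathcal H)\ge1/2$. On $B_k\cap T_k$, the likelihood ratio for the observations up to time $k+t$ satisfies $d\mathsf P_{k+1}/d\mathsf Q\ge e^{-\Gamma}$, where

$$
\Gamma=(1+\varepsilon)n_1I_0+U[(r-1)x-\Lambda(r)]+t_2[(s-1)y-\Lambda(s)]+(r+s-2)A^{2/3}.
$$

Together with (A.5), this yields

$$
\sum_k\mathsf P_{k+1}(B_k\cap T_k)\ge\tfrac14\gamma\,e^{-\Gamma}\,\mathsf E_\infty\tau.\tag{A.6}
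$$

We claim that

$$
\lim_{\varepsilon\to0}\ \lim_{A\to\infty}\frac{\Gamma}{\kappa(\beta,a)A}=1.\tag{A.7}
$$

In (V), $\Gamma\sim(1+\varepsilon)^3\beta I_0A/[(1+(1-\varepsilon)a)I]$, so (4.4) applies. In (F), the iterated limit of $\Gamma/A$ is

$$
\frac{\mu+(r-1)x-\Lambda(r)+a[(s-1)y-\Lambda(s)]}{x-\mu+ay}
=\frac{(r-1)(x-\mu)+(s-1)ay}{x-\mu+ay}=s-1.
$$

Here the parameters are evaluated at $\varepsilon=0$, and both equalities use (4.2). The denominator is positive also when $a=0$, because then $r=s>r_\mu$.

### A.4. The policy is late or early

Let $\delta>0$ be a small constant and $q=\lceil\delta A\rceil$. Define two events.

- $\mathcal L_k$: $p_k\ge p$, and at least $q$ slots $n\in(k,k+t]$ satisfy $n<\tau$ and $S_n-S_k\ge A+1$.
- $\mathcal E_k$: $R_k\le1$, $k<\tau\le k+t$, and for every $j\in[k,\tau)$ the sum of the *read* values $Z_i$ with $i\in(j,\tau]$ is at most $(1-\delta)A$.

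**Lemma A.3.** For sufficiently small $\delta$, $B_k\cap T_k\subset\mathcal L_k\cup\mathcal E_k$.

*Proof.* Work on $B_k\cap T_k$. Put

$$
v=(1-\beta')x-\beta'I_0=(1-\beta')(x-\mu'),\qquad \psi(j)=v\min(j,t_1)+y(j-t_1)^+ .
$$

For $j\le t_1$, condition (a) shows that at least $(1-\beta')j-\ell-1$ indices in $(k,k+j]$ belong to the first group. All the $z_i$ lie in $[I,x]$. With (b) and $T_k$, this gives

$$
S_{k+j}-S_k\ge\psi(j)-o(A)\qquad(0\le j\le t),\tag{A.8}
$$

$$
S_n-S_j\le x(n-j)+o(A)\qquad(k\le j\le n\le k+t).\tag{A.9}
$$

The slopes of $\psi$ lie in $[v_0,x]$, where $v_0=\min(v,I)$. By (A.4), $\psi(t)=(1+\varepsilon)A+O(1)$.

Take $x\delta<\varepsilon/2$. If $\tau>k+t$, then (A.8), applied to the last $q$ slots, shows that $\mathcal L_k$ occurs.

Suppose now that $\tau\le k+t$ and that $\mathcal L_k$ fails. Some $n\in[\max(k,\tau-q),\tau)$ then has $S_n-S_k<A+1$. By (A.9),

$$
S_\tau-S_k\le(1+x\delta)A+o(A).\tag{A.10}
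$$

Let $M$ count the unread indices in $(k,\tau]$. If $\tau\le k+t_1$, then (a) gives $M\ge(1-\beta')(\tau-k)-\ell$. Otherwise $t_2>0$, so $c$ is finite, and the capacity limit gives $M\ge U-(c-1)t_2\ge\varepsilon U$. In both cases, for a constant $\varepsilon'\in(0,1)$ independent of $\delta$,

$$
M\ge\varepsilon'(\tau-k)-\ell\ge\frac{\varepsilon'}x(S_\tau-S_k)-o(A).
$$

Fix $j\in[k,\tau)$. At least $(M-(j-k))^+$ indices in $(j,\tau]$ are unread. They are exactly the indices in $(j,\tau]$ outside $\mathcal R\cup\mathcal R'$. By $T_k$, their values sum to at least $I(M-(j-k))^+-o(A)$. By (A.8), $S_j-S_k\ge v_0(j-k)-o(A)$. Subtracting both sums from $S_\tau-S_k$, the read values in $(j,\tau]$ sum to at most

$$
S_\tau-S_k-v_0M+o(A)\le\Big(1-\frac{v_0\varepsilon'}x\Big)(1+x\delta)A+o(A),
$$

where we used (A.10). For small $\delta$ this is at most $(1-\delta)A$, so $\mathcal E_k$ occurs. ∎

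### A.5. Completion of the proof

If $S_n-S_k\ge A+1$ for some $k<n$, then $R_n-e^A\ge R_n/2$. Hence (A.1) gives

$$
(R_n-e^A)^+\ge\frac12\sum_{k<n}p_ke^{S_n-S_k}\,\mathbf 1\{S_n-S_k\ge A+1\}.
$$

Summing over $n<\tau$ and changing measure,

$$
\mathsf E_\infty\sum_{n<\tau}(R_n-e^A)^+\ge\frac{p\delta A}2\sum_k\mathsf P_{k+1}(\mathcal L_k).\tag{A.11}
$$

The event $\mathcal E_k$ is determined by $\mathcal F_k$, the $\xi_i$ and the record of readings. On this event, the likelihood ratio of the record is at most $e^{(1-\delta)A}$. Thus

$$
\mathsf P_\infty(\mathcal E_k)\ge e^{-(1-\delta)A}\,\mathsf P_{k+1}(\mathcal E_k).
$$

On $\mathcal E_k$ we also have $R_\tau\le\sum_{k\le j<\tau}e^{S_\tau-S_j}$. Given the same information, the unread factors $e^{Z_i}$ are independent with $\mathsf P_\infty$-mean one. The conditional mean of $R_\tau$ is therefore at most $te^{(1-\delta)A}$. So $R_\tau\vee1\le e^A/2$ with conditional probability at least $1/2$. Each outcome belongs to at most $t$ of the events $\mathcal E_k$, and hence

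$$
\mathsf E_\infty\big(e^A-(R_\tau\vee1)\big)^+\ge\frac{e^A}{4t}\sum_k\mathsf P_\infty(\mathcal E_k)\ge A\sum_k\mathsf P_{k+1}(\mathcal E_k).\tag{A.12}
$$

Lemmas A.1 and A.3, with (A.6), (A.11) and (A.12), give $w-d_A\ge Ae^{-\Gamma}/C$. Since $\kappa A\to\infty$, the theorem follows from (A.7). ∎

## Appendix B. Proof of Theorem 4.2

We first record a monotonicity property.

**Lemma B.1.** The stopping time of RLB-CUSUM is nonincreasing in each $Z_i$.

*Proof.* Run the sampling rule without stopping. Raising the $Z_i$ cannot shorten a test. It therefore cannot reduce the number of readings allowed in any slot, which is $0$, $1$ or $c$.

Each reading in slot $n$ adds the largest missing index in $\{1,\dots,n\}$, if any, to the set of read indices. This operation preserves inclusion between sets. By induction, the read set at every time can only grow when the $Z_i$ are raised. No sum in the stopping rule decreases either. ∎

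Clearly $\tau\ge\tau_A$, so $\mathsf{FAR}\le\alpha$. Also $\mathsf E_\infty\tau\ge\mathsf E_\infty\tau_A\ge e^A$ (Lorden, 1971). Finiteness of $\mathsf E_\infty\tau$ follows from (C.1) below and the remark after Assumption 1.

Charge test $j$ with $K_j=\min(\eta_j,m)+c(\eta_j-m)^+$ readings. Then $N_n\le\sum_{j:\,jm<n}K_j$.

The variable $\min(\eta_0,m)$ is at most the first time that $\sum_{i\le k}(\hat\mu-Z_i)$ exceeds $\hat\mu m$. For a random walk with increments $Y$ of positive mean, the expected overshoot of any nonnegative level is at most $\mathsf E(Y^+)^2/\mathsf EY$ (Lorden, 1970). Wald's identity therefore gives

$$
\mathsf E_\infty\min(\eta_0,m)\le\frac{\hat\mu m}{\hat\mu+I_0}+C=\hat\beta m+C.
$$

Let $\omega=e^{\Lambda(1/2)}<1$. For $k\ge m$, the event $\eta_0>k$ implies $S_m>0$ and $S_k>-A^2$. Hence

$$
\mathsf E_\infty(\eta_0-m)^+\le\sum_{k\ge m}\min\big(\omega^m,\ e^{A^2/2}\omega^k\big)\le CA^2\omega^m\to0.
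$$

So $\mathsf E_\infty K_0\le\hat\beta m+C$. Since $K_j$ is independent of $\{\tau>jm\}$,

$$
\mathsf{PDC}\le\frac{\mathsf E_\infty K_0\ \mathsf E_\infty\lceil\tau/m\rceil}{\mathsf E_\infty\tau}\le\Big(\hat\beta+\frac Cm\Big)(1+me^{-A})\le\beta .
$$

The last step uses $\beta-\hat\beta=\beta(\beta A)^{-1/4}$ and $1/m\le\beta(\beta A)^{-1/2}$.

For (2.1), we use the inequality of Harris (1960): a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Each $K_j$ is nondecreasing in the $Z_i$, and $\mathbf 1\{\tau\ge k\}$ is nonincreasing by Lemma B.1. Thus $\mathsf E_\infty[K_j\mid\tau\ge k]\le\mathsf E_\infty K_0$, and (2.1) is at most $\hat\beta+C/m\le\beta$. ∎

## Appendix C. Proof of Theorem 4.3

### C.1. Proof of part 1

By Definition 1, the post-change values $Z_i$ under $G$ and $\bar G$ can be coupled so that the former are at least as large. Apply Lemma B.1, with the pre-change history fixed. ∎

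### C.2. Proof of part 2

Fix $\nu$ and a pre-change history with $\tau\ge\nu$. Write $\mathsf P,\mathsf E$ for the conditional law and expectation under $\mathsf P_\nu$.

From any time $n\ge\nu-1$, a new test begins within $m$ slots. With probability bounded away from zero, its walk stays positive and reaches $A$ within $\lceil2A/I\rceil$ steps. The test then remains open, and the algorithm stops. Repeating these trials gives

$$
\mathsf E[(\tau-n)^+\mid\mathcal F_n]\le CA.\tag{C.1}
$$

Let $\sigma$ be the stopping time of a CUSUM started afresh with $X_\nu$. Then $\mathsf E(\sigma-\nu+1)=d_A$, and (C.1) gives

$$
\mathsf E(\tau-\nu+1)\le d_A+CA\,\mathsf P(\tau>\sigma).\tag{C.2}
$$

Take $(s,r)$ from (4.2) for $(\hat\beta,a)$, and put $\theta=s-1$. In both regimes, $\theta\sim\kappa(\beta,a)$, $r$ is bounded, and $r-1+\Lambda(s)\le C\theta$.

**Blocks.** Let $e_0$ be the first multiple of $m$ that is at least $\nu-1$, and let $e_i=e_0+im$. Block $0$ is $(\nu-1,e_0]$, and block $i\ge1$ is $(e_{i-1},e_i]$. Call block $i\ge1$ *cleared* if its test has lifetime $\eta\le m$. At most $u_i=m-\eta$ of its observations are then skipped.

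These blocks are cleared independently. Since $e^{-S_n}$ is a martingale under $\bar G$, and $\mathsf P_1(S_k\le0)\le\omega^k$, each is cleared with probability at most

$$
e^{-\hat\mu m/2}+\sum_{k>m/2}\omega^k\le e^{-1}.
$$

Let $J\ge1$ be the first uncleared block, and let $L=\lceil\theta A\rceil$. Outside an event of probability at most $e^{-L}+Le^{-A^2}$, we have $J\le L$ and the test of block $J$ never closes. Assume this, and suppose that $\tau>\sigma$.

**Structure of a missed crossing.** Choose $k\in[\nu-1,\sigma)$ maximizing $S_\sigma-S_k$. Then $S_n\ge S_k$ for $k\le n\le\sigma$. Some observation in $(k,\sigma]$ is unread at the end of slot $\sigma$. Since everything after $e_{J-1}$ is read on arrival, $k+1$ lies in a block $i<J$. For $i\le l<J$, put

$$
U_{il}=u_{i+1}+\dots+u_l,\qquad Y_{il}=\sum_{n\in\text{block }i}Z_n^+\ +\ S_{e_l}-S_{e_i}.
$$

At most $m+U_{i,J-1}$ observations after $k$ are skipped. After slot $e_J$, they are read at the rate of $c-1$ per slot, ahead of all older ones. Therefore

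$$
\sigma<e_J+a(m+U_{i,J-1})\le e_{J-1}+2m+aU_{i,J-1}.
$$

Let $l$ be the largest index in $[i,J-1]$ with $e_l<\sigma$, or $l=i$ if there is none. Then the following event $E_{il}$ occurs: blocks $i+1,\dots,l$ are cleared, $Y_{il}\ge0$, and

$$
Y_{il}+\max_{0\le n\le2m+aU_{il}}(S_{e_l+n}-S_{e_l})\ge A .
$$

**Probability of $E_{il}$.** Under $\bar G$, the process $e^{\theta S_n-n\Lambda(s)}$ is a martingale, and $\Lambda(s)>0$. Apply the maximal inequality conditionally on $\mathcal F_{e_l}$. Using $\theta Y_{il}\le(r-1)Y_{il}$ on $\{Y_{il}\ge0\}$, we obtain

$$
\mathsf P(E_{il})\le e^{-\theta A+2m\Lambda(s)}\ \mathsf E\big[e^{(r-1)Y_{il}+a\Lambda(s)U_{il}};\ \text{blocks }i+1,\dots,l\text{ cleared}\big].
$$

The expectation factors over blocks. Block $i$ contributes at most $(\mathsf E_1e^{(r-1)Z_1^+})^m\le e^{C\theta m}$. Writing $\eta=\eta_0$, each cleared block contributes

$$
\begin{aligned}
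\mathsf E_1\big[e^{(r-1)S_m+a\Lambda(s)(m-\eta)};\eta\le m\big]
&=\mathsf E_\infty\big[e^{rS_\eta+(\Lambda(r)+a\Lambda(s))(m-\eta)};\eta\le m\big]\\
&=\mathsf E_\infty\big[e^{r(S_\eta+\hat\mu(m-\eta))};\eta\le m\big]\le1 .
\end{aligned}
$$

The second equality is (4.2), and the inequality follows from the definition of $\eta$.

There are at most $L^2$ pairs $(i,l)$. Since $m=o(A)$ and $\theta A\to\infty$,

$$
\mathsf P(\tau>\sigma)\le e^{-L}+Le^{-A^2}+L^2e^{-\theta A+C\theta m}=e^{-(1+o(1))\kappa A}.
$$

The bound is uniform in $\nu$ and the history. Substituting it in (C.2) proves part 2. ∎

### C.3. Proof of part 3

For large $A$, $\hat\mu-z_{\max}$ exceeds a positive constant. Since $\tau\ge\tau_A$, we may assume that $\sigma=\tau_A$ is finite. Let $k$ be the largest index in $[0,\sigma)$ maximizing $S_\sigma-S_k$. Then $S_n>S_k$ for $k<n\le\sigma$.

No test of age greater than $m$ closes in a slot $n\in(k,\sigma]$. To see this, suppose that such a test began after slot $t$. Then $S_n\le S_t-A^2$, and $S_n$ is the minimum of the walk on $[t,n]$ because $\hat\mu m<A^2$. If $t\le k$, this gives $S_n\le S_k$. If $t>k$, then $S_t-S_k<A$, so again $S_n<S_k$. Both cases are impossible.

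Number the blocks as in Section C.2, with $k$ in place of $\nu-1$. A cleared block $i$ has sum at most $-(\hat\mu-z_{\max})u_i\le0$. Hence $S_n-S_k\le2mz_{\max}<A$ for $k\le n\le e_J$. It follows that $J$ is finite and

$$
\sigma-e_J\ge A/z_{\max}-2m.
$$

Moreover,

$$
0\le S_{e_{J-1}}-S_k\le mz_{\max}-(\hat\mu-z_{\max})U_{0,J-1},
$$

so $U_{0,J-1}=O(m)$.

The test of block $J$ stays open through slot $\sigma$. Thus only $O(m)$ observations in $(k,\sigma]$ are skipped, and they are all read within $O(m)$ slots after $e_J$. Since $m=o(A)$, this happens before $\sigma$. Therefore $\tau=\sigma$. ∎
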